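# The Order of Persistent Excitation of ϕ-Mixing Regressors—A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bittanti and Campi considered the class of $n$-dimensional regressors with second moment matrix at least $aI$, fourth moment at most $b$, and ϕ-mixing dependence index less than $d$. They showed that it has a finite order of persistent excitation. In this note, that order is determined. For $n\ge2$ and $K=b/a^2$, it equals $n+[nKd^2(1+d)]^{1/3}$ up to universal factors, whereas the bounds obtained from concentration of the information matrix are linear in $K$. For fixed $d$ and $K\to\infty$, the exact leading constant is found for $n=2$ and, for identically distributed regressors, in the limit of large $n$. On windows at least $40n^{2/3}$ times the order, the worst-case level of excitation is determined up to factors depending on $n$. The results are applied to the initial transient of the noise-free RLS algorithm.**

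## I. Introduction

Convergence theorems for recursive least squares (RLS) with forgetting factor require every sufficiently long data window to carry information on all the parameters. For deterministic data, the classical reference is [2]. For stochastic data, the requirement takes the form

$$E\Big[\lambda_{\min}\Big\{\sum_{i=t+1}^{t+s}\varphi(i)\varphi(i)'\Big\}\Big]\ge\alpha>0,\qquad\forall t,\tag{1}$$

where $\varphi(t)\in\mathbb R^n$ is the regressor. Condition (1) was studied in [3] under finite-range dependence. In [1], Bittanti and Campi established it uniformly over a class $\mathfrak M(a,b,d)$ of possibly nonstationary ϕ-mixing processes, and deduced the exponential $L^2$ convergence of RLS. They called the smallest admissible $s$ the *order of persistent excitation* of the class. Their analysis needs only its finiteness. We ask how large it is.

Let $K=b/a^2$. The argument of [1] compares the information matrix with its mean. When carried out in the Frobenius norm, it gives (1) for $s>(1+4d)K$. Later work in adaptive estimation introduced more general, conditional notions of excitation, see [4] and the survey [5].

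Quantitative results have come mostly from statistics. The lower tail of the smallest eigenvalue is treated in [6], [7] for independent data, and in [8], [9] for dependent data. The closest result is [9, Theorem 4.3]. It gives a high-probability bound once the window exceeds a mixing block length times a quantity linear in the dimension and in a kurtosis bound. Over $\mathfrak M(a,b,d)$, this again costs at least a multiple of $K$ as $K\to\infty$. On the other hand, for i.i.d. regressors the expected determinant identity [10] shows that $s=n$ suffices, whatever $K$ is. To our knowledge, it has not been asked where the order lies between these extremes.

The answer is neither. Any positive allowance of dependence makes the order unbounded in $K$, but the growth is only as $K^{1/3}$.

This law is proved in Section II, with the correct dependence on $n$ and $d$. Section III deals with sharp constants. In Section IV, we determine the level $\alpha$ that can be guaranteed on longer windows, and draw the consequences for RLS. The auxiliary lemmas are proved in the Appendix.

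## II. The Order of Persistent Excitation

### A. The Class $\mathfrak M(a,b,d)$

Denote by $\mathfrak F_i^j$ the σ-algebra generated by $\varphi(i),\dots,\varphi(j)$, and let

$$\rho_m=\sup_i\ \sup_{A\in\mathfrak F_{i+m}^\infty}\operatorname{ess\,sup}\big|\Pr(A\mid\mathfrak F_1^i)-\Pr(A)\big|.$$

These coefficients lie in $[0,1]$ and do not increase with $m$. The *dependence index* is $\delta=\sum_{m\ge1}\rho_m^{1/2}$. We shall also use $R=\sum_{m\ge1}\rho_m$. Note that $R\le\delta$ and $\rho_m\le\delta^2/m^2$.

*Definition 1 [1]:* $\mathfrak M(a,b,d)$, with $a>0$, consists of the processes such that

1) $E[\varphi(t)\varphi(t)']\ge aI$, $\forall t$;
2) $E\|\varphi(t)\|^4\le b$, $\forall t$;
3) $\delta<d$.

In [1], condition 3) is imposed jointly on the regressor and the forgetting factor. Since constant forgetting factors are allowed, the resulting set of regressors is the same.

Throughout, $n\ge2$, $d>0$ and $K\ge n^2$. The class is empty if either of the last two conditions fails, and its order is 1 if $n=1$.

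*Definition 2:* Let $G(s)=\sum_{i=1}^s\varphi(i)\varphi(i)'$. The *level* and the *order* of persistent excitation are

$$\alpha^*(s)=\inf_{\mathfrak M(a,b,d)}E[\lambda_{\min}G(s)],\qquad s^*=\min\{s:\alpha^*(s)>0\}.$$

The class is closed under forward time shifts, so $s^*$ is the order defined in [1].

One elementary bound will be used repeatedly. Let $H$ be a subspace of codimension $k\ge1$, and let $\Pi$ be the projector onto $H^\perp$. By the Schwarz inequality, $ka\le E\|\Pi\varphi(t)\|^2\le[b\Pr(\varphi(t)\notin H)]^{1/2}$. Hence

$$\Pr(\varphi(t)\notin H)\ge k^2/K.\tag{2}$$

### B. The Cube-Root Law

*Theorem 1:* Let $\Lambda=[nKd^2(1+d)]^{1/3}$. Then

$$\max\{n,\Lambda/6\}\le s^*\le n+3\Lambda.$$

*Proof:* We begin with the upper bound. In view of Lemma 3, it suffices to consider a process satisfying 1), 2) and $\delta\le d$, and to show that its regressors span $\mathbb R^n$ by time $n+3\Lambda$ with positive probability.

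Fix an integer $\ell\ge1$, and set $A=[K(1+d)/\ell]^{1/2}$ and $\eta=1/(n+A)$. By (2) and Lemma 2, any $\ell$ consecutive regressors include one outside a given subspace of codimension $k$ with probability at least

$$\frac{k^2}{k^2+A^2}\ge k^2\eta^2.\tag{3}$$

Let $m_k$ be the least $m\ge1$ such that $\rho_m^{1/2}<k\eta$. Then

$$\sum_{k=1}^{n-1}(m_k-1)=\sum_{m\ge1}\#\{1\le k<n:\ k\eta\le\rho_m^{1/2}\}\le d/\eta.\tag{4}$$

With positive probability, $\varphi(1)$ spans a subspace of codimension $n-1$. Suppose that, on an event of positive probability in $\mathfrak F_1^t$, some measurably selected regressors up to time $t$ span a subspace $H$ of codimension $k\ge1$. Consider the block $[t+m_k,\,t+m_k+\ell-1]$. By (3) and Lemma 1, it contains a regressor outside $H$ with conditional probability at least $k^2\eta^2-\rho_{m_k}>0$. Selecting the first such regressor lowers the codimension by one.

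By (4), full rank is thus reached with positive probability no later than time $1+(n-1)\ell+d(n+A)$. Take $\ell=\lceil x\rceil$ with $x=4^{-1/3}\Lambda/n$, so that $dA\le2nx$. Since $nd\le\Lambda$, this time is at most $n+nd+3nx\le n+3\Lambda$.

We turn to the lower bound. Obviously $s^*\ge n$. Divide the time axis into *slots* of $c$ instants, and group the slots into *frames* of $r$ slots. Give each frame an index $J$, uniform on $\{1,\dots,n\}$. Declare each slot active with probability $n^2/K$. All these choices are independent. With $e_1,\dots,e_n$ the coordinate vectors, let

$$\varphi(t)=\begin{cases}(aK/n)^{1/2}e_J,&\text{if the slot of }t\text{ is active,}\\0,&\text{otherwise.}\end{cases}\tag{5}$$

The marginal law is a sparse version of the usual coordinate example [11], and it satisfies 1) and 2) with equality. Each frame supplies at most one direction, so $G((n-1)cr)$ is always singular.

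It remains to bound $\delta$. For $m<c$ we use $\rho_m\le1$. For $m\ge c$, consider the future from time $i+m$, and replace in it the index $J$ of the frame containing $i$ by an independent copy. The modified future has the original law and is independent of $\mathfrak F_1^i$. It differs from the true future only if the two indices differ and one of at most $(r-\lfloor m/c\rfloor)_+$ later slots is active. Therefore

$$\rho_m\le\gamma\,(r-\lfloor m/c\rfloor)_+,\qquad\gamma=n(n-1)/K,$$

and

$$\delta\le c-1+c\gamma^{1/2}\sum_{j=1}^{r-1}j^{1/2}<c-1+\tfrac23c\gamma^{1/2}r^{3/2}.$$

For any positive integer $c<d+1$, set $x_c=[9(d+1-c)^2/(4c^2\gamma)]^{1/3}$ and $r=\max\{1,\lfloor x_c\rfloor\}$. Then $\delta<d$, by the first inequality if $r=1$ and by the second otherwise. Hence

$$s^*>(n-1)cr,\qquad(n-1)c\,x_c=\Big[\frac{9(n-1)^2}{4n}\,K\,c(d+1-c)^2\Big]^{1/3}.\tag{6}$$

The choice $c=1+\lfloor d/3\rfloor$ gives $c\ge(1+d)/4$ and $d+1-c\ge2d/3$. Since $r\ge x_c/2$ and $n-1\ge n/2$, we obtain $s^*>\Lambda/(2\cdot16^{1/3})>\Lambda/6$. □

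*Remark 1:* The exponent has a simple interpretation. Withholding for $L$ steps a direction which normally appears with probability $1/K$ changes the law of the future by about $L/K$. This happens at about $L$ lags, so it contributes $L(L/K)^{1/2}$ to the index. The contribution stays bounded until $L$ is of order $K^{1/3}$. □

*Remark 2:* The cube root is not caused by nonstationarity. If $\kappa=K/n^2\ge9$, the order of the stationary members of the class already exceeds $\Lambda/7-2n(1+d)$.

To see this, we use a thinning of Matérn type [12]. Let $c=1+\lfloor d/3\rfloor$, $x=(\kappa d^2/8c^2)^{1/3}$, $r=\lfloor x\rfloor$ and $L=rc$. Then $r\le\kappa/4$ and $(n-1)cx>\Lambda/7$. The claim is trivial if $r=0$, so let $r\ge1$.

Place seeds independently on the integers with probability $q=2/(c\kappa)$, and retain those with no seed in the preceding $L$ instants. Each retained seed starts a burst of $c$ equal regressors along an independent, uniformly chosen coordinate. The regressor is zero outside the bursts. Then $\Pr(\varphi(t)\ne0)=cq(1-q)^L\ge1/\kappa$, so the amplitude which gives $E[\varphi\varphi']=aI$ also gives 2).

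For $m\ge c$, resampling the seeds up to time $i$ affects the future from $i+m$ only if there is a seed in $[i+m-c+1,\,i+L]$. Thus $\delta\le c-1+L(qL)^{1/2}\le d/3+d/2<d$. Finally, a window of length $(n-1)(r-1)c>\Lambda/7-2n(1+d)$ meets at most $n-1$ bursts. □

## III. Sharp Constants

Process (5) uses the dependence allowance in two ways. An amount $c-1$ is spent on repeating each regressor, and the remainder on withholding new directions. The best division is described by

$$\Gamma(d)=\max\{c(d+1-c)^2:\ c\text{ integer},\ 1\le c<d+1\}.$$

One has $\Gamma(d)=d^2$ for $d\le2+\sqrt2$, and $\Gamma(d)\sim4d^3/27$ as $d\to\infty$. In this section, $M$ is a positive integer and $D=\sum_{m>M}\rho_m^{1/2}$.

### A. Two Parameters

*Theorem 2:* For $n=2$ and every fixed $d>0$,

$$\lim_{K\to\infty}\frac{s^*}{K^{1/3}}=\Big[\frac98\,\Gamma(d)\Big]^{1/3}.$$

*Proof:* The lower bound follows from (6), since $r\ge x_c-1$.

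For the converse, let $s=s^*-1$. By Lemma 3, there is a process satisfying 1), 2) and $\delta\le d$ for which $G(s)$ is almost surely singular. Fix $1\le m<s$. On $\{\varphi(1)\ne0\}$, all the regressors up to time $s$ lie on the line through $\varphi(1)$. Lemma 1 then gives, for almost every nonzero value $u$ of $\varphi(1)$,

$$\Pr\big(\varphi(i)\notin\operatorname{span}\{u\}\text{ for some }m<i\le s\big)\le\rho_m.\tag{7}$$

By 1), inequality (7) holds for two linearly independent vectors $u$. Any nonzero vector lies outside at least one of the two lines, and $\Pr(\varphi(i)\ne0)\ge4/K$ by (2). For one of the lines, therefore, the probabilities of the individual events in (7) add up to at least $2(s-m)/K$. Lemma 2 yields

$$\rho_m\ge\frac{2(s-m)}{K(1+R)+2s}.$$

Take square roots, sum over $M<m<s$, and apply Lemma 4:

$$\tfrac89(s-M-1)_+^3\le D^2[K(1+R)+2s]\le K\big[\Gamma(d)+d^4/M\big]+2sd^2.$$

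By Theorem 1, $s=O(K^{1/3})$. Divide by $K$, let $K\to\infty$, and then let $M\to\infty$. □

### B. Many Parameters

Let $s^\circ\le s^*$ be the order of the subclass in which all the $\varphi(t)$ have the same law. Stationarity is not required. Write $h_n=\sum_{k=1}^n1/k$.

*Theorem 3:* For fixed $n\ge2$ and $d>0$, every limit point of $s^\circ/[nK\Gamma(d)]^{1/3}$ as $K\to\infty$ lies between

$$\frac32\Big(1-\frac1n\Big)\qquad\text{and}\qquad\frac32\Big(1+\frac{2h_n}{n}\Big)^{1/3}.$$

Both bounds tend to $3/2$ as $n\to\infty$.

*Proof:* For the upper bound, consider a process with common law $\nu$ which satisfies 1), 2) and $\delta\le d$. Put $\pi(H)=\nu\{x\notin H\}$, and write $H+x$ for the span of $H$ and $x$. Given $0<\eta<1/n$, let $m_k$ be the least $m>M$ with $\rho_m^{1/2}<k\eta$. As in (4),

$$\sum_{k=1}^nm_k\le n(M+1)+D/\eta.$$

Set $Q=(1+R)\eta^2/(1-n^2\eta^2)$. Define a time allowance $V$ by $V(\mathbb R^n)=0$ and, for $H$ of codimension $k\ge1$,

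$$V(H)=m_k+\frac{Qk^2}{\pi(H)}+\frac1{\pi(H)}\int_{x\notin H}V(H+x)\,\nu(dx).\tag{8}$$

By (2), $V$ is bounded.

We claim that for each $k=n,\dots,0$ there are a time $t$ and an event of positive probability in $\mathfrak F_1^t$ with the following property. On that event, selected regressors up to time $t$ span a subspace $H$ of codimension $k$, and $t+V(H)\le V(\{0\})$.

For $k=n$, take $t=0$. For the inductive step, regard $H$ as fixed and consider the finitely many nonempty events

$$A_j=\{\varphi(t+j)\notin H,\ \ j+V(H+\varphi(t+j))\le V(H)\},\qquad j\ge m_k.$$

By (8),

$$\sum_j\Pr(A_j)\ge\int_{x\notin H}[V(H)-V(H+x)-m_k]\,\nu(dx)=Qk^2.$$

Lemma 2 gives $\Pr(\bigcup_j A_j)\ge k^2\eta^2>\rho_{m_k}$. By Lemma 1, the union has positive conditional probability when $H$ is the selected subspace. Some $A_j$ therefore occurs with positive probability jointly with the previous event. This proves the claim for $k-1$, at time $t+j$.

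Full rank is thus possible by time $V(\{0\})$. Expanding (8) and using Lemma 5,

$$V(\{0\})\le n(M+1)+\frac D\eta+\frac{B\eta^2}{1-n^2\eta^2},\qquad B=(1+R)K\Big(\frac n2+h_n\Big).$$

By Lemma 4, $D\le\bar D=[(\Gamma(d)+d^4/M)/(1+R)]^{1/2}$. Choose $\eta=(\bar D/2B)^{1/3}$, which tends to zero as $K\to\infty$, uniformly over the processes considered. Then, with the same uniformity,

$$V(\{0\})\le n(M+1)+\big(\tfrac32+o(1)\big)\big[K(n+2h_n)(\Gamma(d)+d^4/M)\big]^{1/3}.$$

Apply Lemma 3, let $K\to\infty$, and then let $M\to\infty$.

For the lower bound, let $c$ attain $\Gamma(d)$ and fix $\omega\in(0,1)$. For large $K$, put

$$\epsilon=\frac nK(1+K^{-1/2}),\qquad L=\Big\lfloor2\omega\Big[\frac{K(d+1-c)^2}{n^2c^2}\Big]^{1/3}\Big\rfloor.$$

Use slots of length $c$. Arrange the first $N$ slots in consecutive groups $j=1,\dots,n-1$, where group $j$ has $N_j=\lfloor L(n+j)/2n\rfloor$ slots. Thus $N=\frac34(n-1)L+O(1)$.

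Each slot independently proposes one of the coordinate directions, with probability $\epsilon$ each, or proposes nothing. A proposal in group $j$ is rejected if it would raise the number of distinct accepted directions above $j$. Proposals after slot $N$ are always accepted.

A rejection requires an earlier proposal. By symmetry, a given slot therefore accepts each direction with the same probability, which is at least $\epsilon(1-n\epsilon N)\ge n/K$ for large $K$. Afterwards, erase accepted proposals by independent, slot-dependent coin tosses, so that this probability becomes exactly $n/K$. Use the amplitude of (5) on the surviving slots, and zero elsewhere. The regressors are identically distributed and satisfy 1) and 2), and $G(cN)$ is singular.

Let $m\ge c$ and $z=\lfloor m/c\rfloor$. The future from $i+m$ is independent of $\mathfrak F_1^i$ if $z\ge N$ or $i>cN$. Otherwise, let $i$ lie in group $j$, and set $k=n-j$. Compare the true future with the one obtained without rejections, which is independent of the past.

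Unconditionally, the two differ with probability at most $(n\epsilon N)^2$. Given the past, a difference requires either two further proposals among the first $N$ slots, or a single proposal in group $j$, at least $z$ slots ahead, along one of $k$ missing directions. Moreover,

$$k(N_j-z)\le k\Big(L-z-\frac{kL}{2n}\Big)\le\frac{n(L-z)_+^2}{2L}.$$

Consequently $\rho_m\le n\epsilon(L-z)_+^2/(2L)+2(n\epsilon N)^2$, and

$$\delta\le c-1+c(n\epsilon L^3/8)^{1/2}+2cn\epsilon N^2.$$

The right-hand side tends to $c-1+\omega^{3/2}(d+1-c)<d$. Hence, for large $K$,

$$s^\circ>cN=\big(\tfrac32\omega+o(1)\big)(1-1/n)[nK\Gamma(d)]^{1/3}.$$

Letting $\omega\to1$ completes the proof. □

## IV. Level of Excitation and Transient of the RLS Algorithm

The scale $T=(1+4d)K$ supplied by the argument of [1] has a meaning of its own. It is the window length at which the level becomes proportional to $s$.

Let $s_1=2n\lceil2(d^2T)^{1/3}\rceil$. By Theorem 1, $s_1\le40n^{2/3}s^*$.

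*Theorem 4:* There is $\beta_n>0$, depending only on $n$, such that for all $s\ge s_1$

$$\beta_n\,as\,\min\{1,s/T\}^{n-1}\le\alpha^*(s)\le as\,\min\{1,10ns/T\}^{n-1}.$$

*Proof:* For the upper bound, take (5) with $r=1$ and $c=\lceil d\rceil$, so that $\delta\le c-1<d$. If $s\le c$, then $G(s)$ is singular. Otherwise, the window meets $N\le2s/c\le10s/(1+4d)$ independent slots, each carrying a given direction with probability $n/K$.

The smallest eigenvalue is at most the entry $G_{11}(s)$, whose mean is $as$. It vanishes unless the other $n-1$ directions appear, necessarily in other slots. Summing over the choices of these slots gives the upper bound. The same count gives

$$\Pr(G(s)>0)\le(10ns/T)^n.\tag{9}$$

For the lower bound, let $\ell=\lfloor s/2n\rfloor\ge s/4n$. Choose in $[1,s]$ $n$ blocks of length $\ell$, separated by gaps of length $\ell$. Let $B_1,\dots,B_n$ be their information matrices. Consider one of them, $B$, with mean $\bar B\ge a\ell I$.

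Ibragimov's inequality [1, Appendix, Lemma 2] bounds the covariance of an $\mathfrak F_1^i$-measurable variable and an $\mathfrak F_{i+m}^\infty$-measurable variable by $2\rho_m^{1/2}$ times the product of their $L^2$ norms. Applying it entrywise and using the Schwarz inequality, we get

$$E\|B-\bar B\|_F^2\le(1+4d)b\ell=a^2T\ell.\tag{10}$$

Set $\zeta=a(\ell+T)$ and $\tilde B=B(I+B/\zeta)^{-1}$. This is the parallel sum [13] of $B$ and $\zeta I$, and it satisfies $0\le\tilde B\le B$ and $\tilde B\le\zeta I$. Evaluating its quadratic form at $v-(I+B/\zeta)u$ shows that

$$v'\tilde Bv\ge2v'Bu-u'Bu-\|Bu\|^2/\zeta.$$

For a unit vector $v$, choose $u=(a\ell/2)\bar B^{-1}v$, so that $\|u\|\le1/2$. The first term on the right has mean $a\ell$. Each of the two subtracted terms has mean at most $a\ell/4$, the last one by (10). Hence $E\tilde B\ge(a\ell/2)I$.

Now $\ell^3\ge8d^2T\ge128d^3$, so $4d^2(\ell+T)\le\ell^3$. This gives $\rho_{\ell+1}\zeta\le a\ell/4$. By Lemma 1, the conditional mean of each $\tilde B_j$, given the preceding blocks, is at least $(a\ell/4)I$.

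Let $\mathcal D(A_1,\dots,A_n)$ be the coefficient of $x_1\cdots x_n$ in $\det\sum x_jA_j$, that is, the unnormalized mixed discriminant [14]. It is multilinear, and $\mathcal D(I,\dots,I)=n!$. By the Cauchy–Binet formula, $0\le\mathcal D\le\det\sum A_j$ for positive semidefinite arguments. Conditioning successively from the last block to the first gives

$$E\det\sum_j\tilde B_j\ge n!\,(a\ell/4)^n.$$

All eigenvalues of $\sum\tilde B_j$ are at most $n\zeta$. Its smallest eigenvalue $Z$ therefore satisfies

$$Z\le\min\{\lambda_{\min}G(s),\,n\zeta\},\qquad EZ\ge\frac{n!\,a\ell}{4^nn^{n-1}}\Big(\frac\ell{\ell+T}\Big)^{n-1}.\tag{11}$$

Since $\ell\ge s/4n$, the statement follows. □

Consider now the algorithm of [1], with noise-free data $y(t)=\varphi(t)'\vartheta^\circ$:

$$\hat\vartheta(t)=\hat\vartheta(t-1)+\frac{P(t-1)\varphi(t)\,[y(t)-\varphi(t)'\hat\vartheta(t-1)]}{1+\varphi(t)'P(t-1)\varphi(t)},$$

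$$P(t)^{-1}=\mu(t)\big[P(t-1)^{-1}+\varphi(t)\varphi(t)'\big],\qquad0<\mu_0\le\mu(t)\le\mu_1<1.$$

Let $\Phi(t)$ be the transition matrix of the estimation error from time 0 to time $t$. Define the *guaranteed contraction* $\Delta(t)$ as the infimum of $1-E\|\Phi(t)\|^2$ over the class and over all such forgetting factors. The norm is the operator norm.

*Corollary:* Let $P(0)=p_0I$ with $p_0>0$. Then $\Delta(t)>0$ if and only if $t\ge s^*$. If moreover $p_0\ge1/(aT)$ and $s_1\le t\le T$, then

$$\beta_n'(t/T)^n\le\Delta(t)\le(10nt/T)^n,$$

where $\beta_n'>0$ depends only on $n$.

*Proof:* The one-step error matrix is $\mu(t)P(t)P(t-1)^{-1}$. Multiplying these matrices gives

$$\Phi(t)=\Big[I+p_0\sum_{i=1}^t\frac{\varphi(i)\varphi(i)'}{\mu(1)\cdots\mu(i-1)}\Big]^{-1}.$$

With $\lambda=\lambda_{\min}G(t)$, it follows that

$$\frac{p_0\lambda}{1+p_0\lambda}\le1-\|\Phi(t)\|^2\le\min\{1,\,2p_0\mu_0^{-t}\lambda\}.$$

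Thus $\Delta(t)=0$ when $\alpha^*(t)=0$. Since $E\lambda^2\le t^2b$, the Schwarz inequality also gives $\Delta(t)\ge p_0\alpha^*(t)^2/(t\sqrt b+p_0t^2b)$. This proves the first assertion.

The upper estimate follows from (9). The lower one follows from (11), because $\zeta\le2aT$ implies $p_0\lambda/(1+p_0\lambda)\ge Z/[(2n+1)aT]$. □

## V. Concluding Remarks

For fixed $n\ge2$ and $d$, the class $\mathfrak M(a,b,d)$ has two time scales. Up to a time of order $K^{1/3}$, the data may leave some parameter direction unobserved with probability one. Beyond a constant multiple of that time, the guaranteed level of excitation grows as $s^n$. It becomes linear in $s$ at a time of order $K$.

Some constants remain undetermined. The lower bound of Theorem 3 holds for $s^*$ as well, but we have not proved its upper bound for regressors whose law varies with time. The exact constant for each fixed $n\ge3$, the exact constant for stationary processes, and the sharp dependence on $n$ in Theorem 4 are also left open.

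## Appendix

### Auxiliary Results on Mixing and Random Spans

*Lemma 1:* Let $X$ be $\mathfrak F_1^t$-measurable, and let $Y$ consist of finitely many regressors with indices at least $t+m$. Let $f$ be measurable with values in $[0,1]$, and put $\bar f(x)=Ef(x,Y)$. Then, almost surely,

$$\big|E[f(X,Y)\mid\mathfrak F_1^t]-\bar f(X)\big|\le\rho_m.$$

*Proof:* Outside a single null set, the regular conditional law of $Y$ differs from its law by at most $\rho_m$ on every set of a countable generating algebra. By the monotone class theorem, the same holds for all Borel sets. Integrate $f(X,\cdot)$ against the two laws. □

The next lemma is a mixing variant of the Chung–Erdős inequality [15].

*Lemma 2:* Consider finitely many events $A_i\in\mathfrak F_i^i$ with $\sum\Pr(A_i)\ge w\ge0$. Then $\Pr(\bigcup A_i)\ge w/(1+R+w)$.

*Proof:* The bound increases with $w$, so assume $w=\sum\Pr(A_i)$. Let $C_j\in\mathfrak F_1^j$ be the event that $A_j$ is the first to occur. Then

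$$w=\sum_j\sum_{i\ge j}\Pr(C_j\cap A_i)\le\sum_j\Pr(C_j)\Big[1+\sum_{i>j}\big(\Pr(A_i)+\rho_{i-j}\big)\Big]\le(1+w+R)\Pr\Big(\bigcup A_i\Big).\quad\square$$

*Lemma 3:* If $\alpha^*(s)=0$, there is a process satisfying 1), 2) and $\delta\le d$ for which $G(s)$ is almost surely singular. The same statement holds within identically distributed processes.

*Proof:* Take processes in the class with $E[\lambda_{\min}G(s)]\to0$. By 2), there is a subsequence along which the laws of $(\varphi(1),\dots,\varphi(s))$ converge weakly and each $\rho_m$, $m<s$, converges to some $\bar\rho_m$. Clearly $\sum\bar\rho_m^{1/2}\le d$.

The limit law satisfies 1) by uniform integrability. By Fatou's lemma, it satisfies 2) and $E[\lambda_{\min}G(s)]=0$.

Let $f$ and $g$ be continuous $[0,1]$-valued functions of $\varphi(1),\dots,\varphi(i)$ and of $\varphi(i+m),\dots,\varphi(s)$, respectively. The inequality $|E[fg]-Ef\,Eg|\le\rho_mEf$ passes to the limit, with $\bar\rho_m$ in place of $\rho_m$. It then extends to indicators by $L^1$ approximation, so the coefficients of the limit are at most $\bar\rho_m$.

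Finally, continue the sequence with independent copies of $\varphi(1)$. Every step preserves equality of the marginal laws. □

*Lemma 4:* If $\delta\le d$ and $D=\sum_{m>M}\rho_m^{1/2}$, then $(1+R)D^2\le\Gamma(d)+d^4/M$.

*Proof:* Write $x=\sum_{m\le M}\rho_m^{1/2}=c-1+y$, with $c$ a positive integer and $0\le y<1$. The summands lie in $[0,1]$, so convexity gives $1+\sum_{m\le M}\rho_m\le c+y^2$. Also, $\sum_{m>M}\rho_m\le d^2/M$ and $D\le d-x$. It therefore suffices to show that $(c+y^2)(d-x)^2\le\Gamma(d)$.

We have $d-x=(1-y)(d+1-c)+y(d-c)$. Moreover, $d+1-j\le[\Gamma(d)/j]^{1/2}$ for every positive integer $j$. By Jensen's inequality,

$$(d-x)^2\le\Gamma(d)\Big[\frac{1-y}c+\frac y{c+1}\Big]=\Gamma(d)\,\frac{c+1-y}{c(c+1)}.$$

The conclusion follows from the identity $(c+y^2)(c+1-y)=c(c+1)-y(1-y)(c-y)$. □

*Lemma 5:* Let the law $\nu$ satisfy 1) and 2), and let $\pi(H)=\nu\{x\notin H\}$. Starting from $H_n=\{0\}$, obtain $H_{k-1}$ by adjoining to $H_k$ a vector drawn from $\nu$ conditioned to lie outside $H_k$. Then

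$$\sum_{k=1}^nk^2E[1/\pi(H_k)]\le K(n/2+h_n).$$

*Proof:* Let independent vectors of law $\nu$ arrive according to a unit-rate Poisson process. Let $H(\tau)$ be their span at time $\tau$, $k(\tau)$ its codimension, and $\Pi(\tau)$ the projector onto its orthogonal complement. The successive states are the $H_k$, and the mean holding time in $H$ is $1/\pi(H)$. Hence the sum to be bounded equals $\int_0^\infty E[k(\tau)^2]\,d\tau$. In the same way, (2) gives

$$\int_0^\infty Ek(\tau)\,d\tau\le Kh_n.\tag{12}$$

Put $U=E\Pi(\tau)$. For $x\ne0$, let $u=x/\|x\|$ and $v=\Pi x/\|\Pi x\|$, with $v=0$ if $\Pi x=0$. Then $\dot U=-\int E[vv']\,\nu(dx)$, where integrals are over $x\ne0$. Since $Uu=E[\|\Pi u\|v]$, the inequalities of Jensen and Schwarz give

$$(u'Uu)^3\le u'U^3u\le(u'Uu)\,E[v'Uv].$$

Moreover, $a\operatorname{tr}U\le\int\|x\|^2u'Uu\,d\nu\le[b\int(u'Uu)^2d\nu]^{1/2}$. Consequently,

$$-\frac12\frac d{d\tau}\operatorname{tr}U^2=\int E[v'Uv]\,d\nu\ge\frac{(\operatorname{tr}U)^2}K=\frac{(Ek(\tau))^2}K.$$

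As $U(0)=I$, this yields $\int_0^\infty(Ek(\tau))^2d\tau\le nK/2$.

It remains to bound the variance. The Poisson Poincaré inequality [16, Ch. 18] bounds the variance of a square-integrable functional by the mean squared change caused by adding a point, integrated against the intensity measure. Here it gives

$$\operatorname{Var}k(\tau)\le\tau E\pi(H(\tau))=-\tau\frac d{d\tau}Ek(\tau).$$

Integration by parts and (12) show that $\int_0^\infty\operatorname{Var}k(\tau)\,d\tau\le Kh_n$. □
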